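\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assum}{Assumption}

\newcommand{\Rset}[1]{\mathbb{R}^{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tp}{\tilde p}
\newcommand{\tP}{\tilde P}
\newcommand{\tS}{\tilde S}
\newcommand{\tC}{\tilde C}
\newcommand{\tF}{\tilde F}
\newcommand{\tl}{\tilde\lambda}

\begin{document}

\title{Sharp bounds on the storage paradox in multi-cluster power management games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether batteries pay off in the day-ahead power management game. In this multi-cluster game, $H$ microgrids schedule generators and batteries with convex costs and trade with a main grid at a price proportional to their total net purchase. Although new batteries may be left idle for free, they can raise the equilibrium cost of every microgrid at once. We prove that the worst-case factor for the total cost is exactly $(H+1)^2/4$, and exactly $(3H+1)/(2H+2)$ if no microgrid exported power beforehand. Batteries with charging losses attain both factors, and lossless batteries with wear costs can exceed $H(H+1)/4$. For microgrids that start without devices, the total cost is safe from all batteries, of any efficiency and with any connection times, if and only if the demand profiles are proportional. In a network that starts without storage, the new peak load is at most the sum of the former individual peaks. This is at most $H^2$ times the former peak load, and lossless, cost-free batteries approach this factor over long horizons. Finally, the paradox persists under every smooth slot-wise tariff that exactly covers the bill of the main grid and charges nothing for a zero purchase.
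\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{ames} between owners of generators and batteries are a standard model for energy management in Smart Grids \cite{Atzeni2013}, \cite{Belgioioso2020}. Zimmermann, Tatarenko, Willert and Adamy \cite{Zimmermann2022} pose day-ahead power management as a multi-cluster game. The devices of one microgrid cooperate, whereas different microgrids compete through the price of the main grid. The authors compute the Nash equilibrium by projected gradient-tracking and use it to assess the equipment of the microgrids. In their simulation, batteries lower the costs less than generators do. They still conclude that batteries benefit the network, on the grounds that the equilibrium strategies use them.

This argument is sound for a single cluster, since a larger constraint set cannot increase a minimum. With several clusters, a battery also changes the behavior of the competitors. Whether storage lowers costs and peaks is then a property of the equilibrium, independent of the algorithm that finds it. We determine how far both effects can be reversed.

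Much of the literature suggests that little can go wrong. In charging games with linear prices, where agents only buy, equilibria become efficient in large populations under suitable assumptions \cite{Deori2018}, \cite{Paccagnan2018}. Strategic batteries that only perform arbitrage retain a constant fraction of the optimal savings under linear prices \cite{Anunrojwong2024}, \cite{Jiang2026}, and competition between them reduces the loss \cite{Jiang2026}. On the other hand, storage can hurt individual consumers \cite{Zhang2020}, and a different battery charging game has an unbounded price of anarchy \cite{Krogmann2025}. The work closest to our question is that of Sioshansi \cite{Sioshansi2014}, who shows that storage can reduce welfare if generating firms have market power. Thus, the possibility of harm is known. We are not aware of earlier results on its exact extent in the power management game, or on which networks are exposed to it.

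Harm from an additional option is known in routing as Braess's paradox \cite{Braess1968}. For affine costs, its factor is at most $4/3$ with infinitesimal users \cite{Roughgarden2002}. With $H$ players who split their flows, it is at most the price of anarchy bound $(3H+1)/(2H+2)$ of \cite{Cominetti2009}, whose limit $3/2$ is tight for the price of anarchy \cite{Roughgarden2015}. These bounds require non-negative flows and do not cover microgrids that export. Unbounded harm to all players has been found for load balancing with nonlinear queueing costs \cite{Kameda2002}. Our symmetric examples share with that work the idea that the players shift load onto each other.

This paper makes the following contributions:
\begin{enumerate}
\item We show that new batteries multiply the total cost by at most $(H+1)^2/4$, and that every microgrid can suffer this factor simultaneously. The worst case thus grows with the number of competitors, although the price is linear. Without previous exports, the constant of \cite{Cominetti2009} is the exact factor for every $H$.
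\item We bound the harm in a given network by the diversity of its purchase profiles and the displaced device costs. Among networks without devices, exactly those with proportional demands are safe from all batteries.
\item For networks without previous storage, we determine the worst-case growth of the peak load. Over all horizons, the factor is $H^2$, or $H$ without previous exports. In the latter case, it is $(1+o(1))\ln T/\ln\ln T$ for $T$ time slots and arbitrary $H$.
\item We show that, under two normalizations, incremental cost pricing is the only smooth slot-wise way to charge purchases that avoids the paradox. It does not balance the budget.
\end{enumerate}
Our battery model adds charging losses and time-dependent limits to that of \cite{Zimmermann2022}. Each lower bound states which of these features it uses. The quadratic growth of cost and peak needs neither charging losses nor time-dependent rate limits.

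Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:problem} defines the game. Costs, peak loads and tariffs are treated in Sections~\ref{sec:cost}, \ref{sec:peak} and~\ref{sec:tariff}. Section~\ref{sec:examples} works through small examples, and Section~\ref{sec:conclusion} summarizes the results.

\section{Notations}\label{sec:notation}
Superscripts $h,l\in\{1,\dots,H\}$ identify microgrids, and $t\in\{1,\dots,T\}$ is a time slot. Throughout, $H\ge2$. For profiles $a,b\in\Rset{T}$, we write $\ip{a}{b}=\sum_t a(t)b(t)$, $\|a\|^2=\ip{a}{a}$ and $\max a=\max_t a(t)$. Scalar functions and inequalities apply to profiles entrywise. We set $[z]_+=\max\{z,0\}$. The simplex $\mathcal{A}$ consists of all $\alpha\in\Rset{H}$ with $\alpha\ge0$ and $\sum_h\alpha_h=1$.

\section{Problem Formulation}\label{sec:problem}
We first describe the game of a fixed network and then the installation of batteries.

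\subsection{Game-theoretic Problem}
Microgrid $h$ has a demand $d^h\ge0$ and finitely many devices, which are the agents of cluster $h$. A generator $i$ produces $g_i(t)\in[0,\bar g_i]$ at the cost $f_i(g_i(t))$. A battery $j$ draws the power $u_j(t)$, delivers the power $v_j(t)$ and holds the charge $e_j(t)$, subject to
\begin{align}
&e_j(t+1)=\gamma_j\big(e_j(t)+\eta_ju_j(t)-v_j(t)\big),\label{eq:battery}\\
&0\le u_j\le\bar u_j,\quad 0\le v_j\le\bar v_j,\quad 0\le e_j\le\bar e_j,\nonumber
\end{align}
and $e_j(T+1)=e_j(1)$. Here, $\gamma_j$ models leakage, $\eta_j$ is the charging efficiency, and the limits are profiles in $\Rset{T}$. The wear cost in slot $t$ is $f_j(u_j(t),v_j(t))$.

\begin{assum}\label{as:devices}
All limits are finite and non-negative, and $\gamma_j,\eta_j\in(0,1]$. The device costs are convex and continuously differentiable. They vanish at zero and are non-decreasing in each non-negative argument.
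\end{assum}

This assumption is in force throughout. A battery is \emph{lossless} if $\gamma_j=\eta_j=1$, and \emph{ideal} if it is lossless and has no wear cost. It is \emph{stationary} if its rate limits $\bar u_j,\bar v_j$ are constant in time. Time-dependent rate limits describe storage that is connected only in some slots, such as vehicles.

The strategy $x^h$ collects the schedules of the devices of microgrid $h$. It lies in a compact convex set $\Omega^h$ and causes the total device cost $C^h\ge0$. The power balance determines the purchase from the main grid,
\begin{equation}\label{eq:balance}
p^h=d^h-\sum_i g_i+\sum_j(u_j-v_j),
\end{equation}
where the sums run over the devices of $h$. A negative purchase is an \emph{export}. The \emph{load} is $P=\sum_hp^h$, and the price is $qP$ with $q>0$. Dividing all costs by $q$, we set $q=1$. Microgrid $h$ solves
\begin{equation}\label{eq:game}
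\min_{x^h\in\Omega^h}F^h(x^h,x^{-h}),\qquad F^h=\ip{P}{p^h}+C^h .
\end{equation}
The total cost is $S=\sum_hF^h=\|P\|^2+\sum_hC^h$.

\begin{remark}\label{rem:model}
The batteries of \cite{Zimmermann2022} are stationary, with $\eta_j=1$ and wear cost $as^2+b|s|$ plus a constant, where $s=v_j-u_j$. As in \cite{Zimmermann2022}, purchases may have either sign. We take the minimum generation to be zero. We also omit fixed costs and use a periodic charge in place of a prescribed initial and an approximately equal final charge. Owing to these last two choices, an idle battery costs nothing.
\end{remark}

\begin{definition}
A joint strategy $x$ is a \emph{Nash equilibrium} if $x^h$ solves \eqref{eq:game} for every $h$.
\end{definition}

The marginal cost of power for microgrid $h$ is
\begin{equation}\label{eq:lambda}
\lambda^h=P+p^h,\qquad\text{so that}\quad\sum_h\lambda^h=(H+1)P .
\end{equation}

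\begin{lemma}\label{lemma:equilibrium}
The following statements hold.
\begin{enumerate}[label=\alph*)]
\item A joint strategy $x$ is a Nash equilibrium if and only if each $x^h$ minimizes $\ip{\lambda^h}{p^h}+C^h$ over $\Omega^h$, with $\lambda^h$ held fixed at its value in $x$.
\item A Nash equilibrium exists. All equilibria have the same purchases $p^h$ and costs $C^h$, $F^h$.
\item In equilibrium, $\lambda^h\ge0$ for all $h$.
\end{enumerate}
\end{lemma}
The proof is given in Appendix~\ref{ap:lemma}. The problem in a) separates, so each device responds optimally to the prices $\lambda^h$.

\subsection{Adding batteries}
\begin{definition}
An \emph{extension} of a network is obtained by giving additional batteries to some of the microgrids. A network is \emph{safe} if no extension has a larger total cost in equilibrium.
\end{definition}
From now on, $p^h,P,\lambda^h,C^h,F^h,S$ refer to the equilibrium of the original network, and a tilde marks that of the extension. A network is \emph{without exports} if $p^h\ge0$ for all $h$. This places no restriction on $\tp^h$.

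The old schedule, with the new batteries idle, is feasible in the extension. Lemma~\ref{lemma:equilibrium}a) therefore gives
\begin{equation}\label{eq:compare}
\tC^h-C^h\le\ip{\tl^h}{p^h-\tp^h}.
\end{equation}
By \eqref{eq:lambda}, we have $\sum_h\ip{\tl^h}{p^h}=\sum_h\ip{\lambda^h}{\tp^h}$ and $\sum_h\ip{\tl^h}{\tp^h}=\|\tP\|^2+\sum_h\|\tp^h\|^2$. Summing \eqref{eq:compare} yields
\begin{equation}\label{eq:sum}
\tS\le\sum_h\Big(C^h+\ip{\lambda^h}{\tp^h}-\|\tp^h\|^2\Big).
\end{equation}

\section{Bounding the cost}\label{sec:cost}
\subsection{The worst case}
We say that an extension \emph{harms everyone by the factor} $\rho$ if $\tF^h=\rho F^h>0$ for all $h$.

\begin{prop}\label{prop:examples}
For every $H$, there are networks and extensions that harm everyone by the following factors:
\begin{enumerate}[label=\alph*)]
\item $(H+1)^2/4$, with stationary, wear-free batteries of efficiency $1/2$;
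\item $(3H+1)/(2H+2)$, in a network without exports, with stationary, wear-free batteries of efficiency $3/4$;
\item $1+(H-1)(H+1)^2/(4H)$, which exceeds $H(H+1)/4$, with stationary, lossless batteries with wear cost $b|s|$;
\item factors arbitrarily close to $(H+1)^2/4$, with ideal batteries that have time-dependent rate limits.
\end{enumerate}
In a), b) and c), the horizon is $T=H$.
\end{prop}
The constructions are given in Appendix~\ref{ap:examples}. The next theorem shows that no network behaves worse.

\begin{theorem}\label{thm:cost}
Let Assumption~\ref{as:devices} hold. Every extension of a network of $H$ microgrids satisfies
\begin{equation}\label{eq:main}
\tS\le\frac{(H+1)^2}{4}\,S .
\end{equation}
If the original network is without exports, then
\begin{equation}\label{eq:noexport}
\tS\le\frac{3H+1}{2H+2}\,S .
\end{equation}
For every $H$, each factor is attained by an extension that harms everyone by that factor.
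\end{theorem}
\begin{IEEEproof}
Completing the square in \eqref{eq:sum} gives $\tS\le\sum_hC^h+\frac14\sum_h\|\lambda^h\|^2$. The profiles $\lambda^h$ are non-negative by Lemma~\ref{lemma:equilibrium}c) and sum to $(H+1)P$. Hence $\sum_h\|\lambda^h\|^2\le(H+1)^2\|P\|^2$, and \eqref{eq:main} follows.

For \eqref{eq:noexport}, we adapt the variational inequality argument of \cite{Cominetti2009}. Fix a slot, omit $t$, and let $z=\max_h\tp^h$. Since all $p^h$ are non-negative,
\begin{align*}
\sum_h\lambda^h\tp^h&\le P(\tP+z)\le P^2+\tfrac14(\tP+z)^2,\\
\sum_h(\tp^h)^2&\ge z^2+\frac{(\tP-z)^2}{H-1}.
\end{align*}
With $\beta=(H-1)/(3H+1)$, expanding both sides shows that
\begin{multline*}
\beta\tP^2+z^2+\frac{(\tP-z)^2}{H-1}-\frac{(\tP+z)^2}{4}\\
=\frac{\big((3H+1)z-(H+3)\tP\big)^2}{4(H-1)(3H+1)}\ge0 .
\end{multline*}
Thus $\sum_h(\lambda^h\tp^h-(\tp^h)^2)\le P^2+\beta\tP^2$ in each slot. By \eqref{eq:sum}, $\tS\le S+\beta\|\tP\|^2\le S+\beta\tS$, which is \eqref{eq:noexport}. The last claim is Proposition~\ref{prop:examples}a) and b).
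\end{IEEEproof}

\begin{remark}
The bounds depend only on the number of clusters. The number of agents, the horizon and the device parameters do not enter, and the original network may already contain batteries.
\end{remark}

\subsection{Safe networks}
To assess a given network, we measure how far the purchases are from being proportional to each other. We define the \emph{diversity}
\begin{equation}\label{eq:diversity}
D=\min_{\alpha\in\mathcal{A}}\sum_h\|p^h-\alpha_hP\|^2 .
\end{equation}

\begin{prop}\label{prop:diversity}
Every extension of every network satisfies
\begin{equation}\label{eq:harm}
\tS-S\le\frac12D+\sum_h\big[C^h-\tC^h\big]_+ .
\end{equation}
No constant smaller than $1/2$ is valid for all $H$ and $T$.
\end{prop}
The proof is given in Appendix~\ref{ap:diversity}. Harm therefore requires that the purchase profiles differ in shape, or that some microgrid reduces its spending on its own devices. For networks without devices, we obtain a characterization.

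\begin{theorem}\label{thm:safe}
Consider a network without devices, and extensions that satisfy Assumption~\ref{as:devices}.
\begin{enumerate}[label=\alph*)]
\item The network is safe if and only if the demands are proportional, i.e. $D=0$. Otherwise, a single wear-free battery with charging losses, connected in two slots, raises the total cost.
\item If the load $P$ is constant in time, the supremum of $\tS-S$ lies between $D/8$ and $D/2$. Stationary, lossless batteries with wear cost $s^2/2$ raise the cost of each microgrid by $\frac18\|r^h\|^2$, where $r^h$ is the deviation of $d^h$ from its time average.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Here $p^h=d^h$ and $C^h=0$, so \eqref{eq:harm} reads $\tS-S\le D/2$. This proves sufficiency in a) and the upper bound in b).

Let $D>0$. Then there are slots $t,t'$ with $0<P(t)\le P(t')$ in which the vectors of shares $(p^h/P)_h$ differ. As the shares sum to one, some microgrid $h$ has a larger share in $t'$ than in $t$. We can therefore choose $\eta$ with
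\[
\frac{\lambda^h(t)}{\lambda^h(t')}<\eta<\frac{P(t)}{P(t')}\le1 .
\]
Give $h$ a wear-free battery with $\gamma=1$ and efficiency $\eta$ that can draw at most $\epsilon$, only in slot $t$, and can deliver only in slot $t'$. By the first inequality, it is fully used if $\epsilon>0$ is small. By the second,
\[
\tS-S=2\epsilon\big(P(t)-\eta P(t')\big)+(1+\eta^2)\epsilon^2>0 .
\]

In b), we have $D=\sum_h\|r^h\|^2$ and $\sum_hr^h=0$. Give each microgrid a lossless battery with large limits and wear cost $(u^2+v^2)/2$. Let it deliver the net power $s^h=r^h/2$, with $v=[s^h]_+$ and $u=[-s^h]_+$. Then $\tP=P$, and $\tl^h$ equals $r^h/2$ plus a constant. Hence $s^h$ minimizes $\frac12\|s\|^2-\ip{\tl^h}{s}$ subject to $\sum_ts(t)=0$, and we have found the equilibrium. The price is constant and the total energy bought by $h$ is unchanged, so its payment stays the same. Its wear cost is $\frac18\|r^h\|^2$.
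\end{IEEEproof}

\section{Bounding the peak load}\label{sec:peak}
The peak load $\max P$ determines the required capacity of the main grid and the highest price. It can lie far below the sum $\sum_h\max p^h$ of the individual peaks, because these occur at different times. Batteries can remove this advantage.

\begin{prop}\label{prop:peak}
For every $H$ and $\epsilon>0$, there is a network without batteries that has an extension with $\max\tP\ge(H^2-\epsilon)\max P$ and $\max P>0$. The new batteries are stationary and ideal, and they start and end empty. The same holds with the factor $H-\epsilon$ for a network without devices.
\end{prop}

\begin{prop}\label{prop:horizon}
Consider all networks without batteries and without exports that have $T$ slots, any number of microgrids and $\max P>0$. The supremum of $\max\tP/\max P$ over their extensions is $(1+o(1))\ln T/\ln\ln T$ as $T\to\infty$. Ideal batteries with time-dependent rate limits suffice for the lower bound.
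\end{prop}
The proofs are given in Appendices~\ref{ap:peak} and~\ref{ap:horizon}. The second one follows the level-counting technique from selfish load balancing \cite{Czumaj2007}, \cite{Awerbuch2006}. We now show that Proposition~\ref{prop:peak} is optimal.

\begin{theorem}\label{thm:peak}
Let Assumption~\ref{as:devices} hold, and let the original network contain no batteries. Every extension satisfies
\begin{equation}\label{eq:peak}
\max\tP\le\sum_h\max p^h\le H^2\max P .
\end{equation}
For networks without exports, $H^2$ can be replaced by $H$. If the horizon is unrestricted, both factors are best possible for every $H$.
\end{theorem}
\begin{IEEEproof}
Since $\max P\le\sum_h\max p^h$, we may assume $\max\tP\ge\max P$ when proving the first inequality. We claim that
\begin{equation}\label{eq:claim}
\Lambda^h:=\max\tl^h\le\max\tP+\max p^h .
\end{equation}
The right-hand side is at least $\lambda^h(t)\ge0$ for every $t$, so let $\Lambda^h>0$. Apply Proposition~\ref{prop:battery} of Appendix~\ref{ap:support} with the function $\varphi_{\Lambda^h}$, and sum over the batteries of $h$. This shows that in some slot $t$ with $\tl^h(t)=\Lambda^h$, these batteries together draw no more than they deliver.

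If $\tl^h(t)\le\lambda^h(t)$, then \eqref{eq:claim} holds. Otherwise, each generator of $h$ faces a strictly higher price in slot $t$ than before and produces at least as much. Then $\tp^h(t)\le p^h(t)$ by \eqref{eq:balance}, which again gives \eqref{eq:claim}.

Summing \eqref{eq:claim} and using \eqref{eq:lambda}, we obtain
\[
(H+1)\max\tP\le\sum_h\Lambda^h\le H\max\tP+\sum_h\max p^h .
\]
This is the first inequality in \eqref{eq:peak}. By Lemma~\ref{lemma:equilibrium}c), $p^l\ge-P$ for all $l$, so $p^h=P-\sum_{l\ne h}p^l\le HP$. Without exports, $p^h\le P$. This gives the factors $H^2$ and $H$, which are optimal by Proposition~\ref{prop:peak}.
\end{IEEEproof}

\begin{remark}
If all microgrids of a network without batteries have their peak purchase in the same slot, Theorem~\ref{thm:peak} guarantees that no extension raises the peak load.
\end{remark}

\section{Changing the tariff}\label{sec:tariff}
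One may try to avoid the paradox by dividing the bill $P(t)^2$ of the main grid differently. In this section, $p\in\Rset{H}$ is the vector of purchases in one slot and $P$ is its sum. A \emph{tariff} consists of continuously differentiable functions $\pi^h:\Rset{H}\to\Rset{}$, where $\pi^h(p)$ replaces the payment $Pp^h$ in each slot.

\begin{assum}\label{as:tariff}
If $p^h=0$, then $\pi^h(p)=0$. If $p^h\ge0$ and all other purchases are zero, then $\pi^h(p)=(p^h)^2$.
\end{assum}

The total cost $S$ remains the bill of the main grid plus the device costs. A tariff is \emph{safe} if no equilibrium of an extension has a larger $S$ than an equilibrium of its original network. The incremental tariff \eqref{eq:incremental} and its efficiency are classical \cite{Groves1973}, \cite{Moulin2008}. The point of the next theorem is that safety from batteries already forces it.

\begin{theorem}\label{thm:tariff}
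Let Assumption~\ref{as:devices} hold. The tariff
\begin{equation}\label{eq:incremental}
\pi^h(p)=P^2-(P-p^h)^2
\end{equation}
is safe. Every safe tariff that satisfies Assumption~\ref{as:tariff} agrees with it for all $p\ge0$. In particular, no tariff is safe if it charges nothing for a zero purchase and satisfies $\sum_h\pi^h(p)=P^2$.
\end{theorem}
\begin{IEEEproof}
Under \eqref{eq:incremental}, the cost of microgrid $h$ differs from $S$ by a term independent of $x^h$. Since $S$ is convex and differentiable on a product of convex sets, the equilibria are its minimizers. An extension cannot increase the minimum.

Now let a safe tariff satisfy Assumption~\ref{as:tariff}. Take $p\ge0$ with $p^h>0$, and suppose that $m=\partial\pi^h(p)/\partial p^h$ differs from $2P$. Consider a network without devices and with two slots. The demands in slot~1 are $p$. In slot~2, microgrid $h$ has the demand $P$ and the others have none. Its marginal payments are thus $m$ and $2P$.

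Give $h$ a wear-free battery with $\gamma=1$ that draws at most $\epsilon$ in the slot with the lower marginal payment and delivers in the other slot. For $\eta<1$ close to one and small $\epsilon>0$, the cost of $h$ strictly decreases with the amount drawn, so the battery is fully used. Then
\[
\tS-S=(P+\epsilon)^2+(P-\eta\epsilon)^2-2P^2>0,
\]
a contradiction. Hence $m=2P$, and integration from $p^h=0$ gives \eqref{eq:incremental}.

A tariff as in the last claim satisfies Assumption~\ref{as:tariff}. However, the payments \eqref{eq:incremental} sum to $2P^2-\sum_h(p^h)^2$, which exceeds $P^2$ whenever all purchases are positive.
\end{IEEEproof}

\section{Examples}\label{sec:examples}
\subsection{Five microgrids with staggered demand}
We evaluate Proposition~\ref{prop:examples}a) and c) for $H=5$, the number of microgrids simulated in \cite{Zimmermann2022}. Each microgrid has a free generator of capacity $1$, such as a renewable plant. It has the demand $6$ in its own slot and none in the other four. Table~\ref{tab:example} lists the exact equilibria.

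\begin{table}[h]
\centering
\caption{Equilibrium values for each microgrid, $H=T=5$.}
\label{tab:example}
\begin{tabular}{l|c|c|c|c}
Batteries & $p^h$, own slot & $p^h$, other slots & Price & $F^h$\\ \hline
none & $5$ & $-1$ & $1$ & $1$\\
wear $1.5|s|$ & $2.6$ & $-0.4$ & $1$ & $8.2$\\
$\eta=1/2$ & $3$ & $0$ & $3$ & $9$
\end{tabular}
\end{table}

Without batteries, the microgrids supply each other. A buyer takes its own effect on the price into account and values power at $6$, whereas a seller values it at $0$. Each microgrid therefore sees a large spread over time, although the price is constant, and it is willing to waste money or energy to exploit that spread. In the last row, trade between the microgrids stops and the price triples in every slot. Every battery is used, and every owner pays nine times as much as before.

\subsection{A single ideal battery}
Neither losses nor long horizons are needed for quadratic growth of the total cost. Let $T=2$. Microgrid~1 has the demand $(0,H)$ and no devices. The others have the demand $(1,0)$ and a free generator of capacity $1$. By Lemma~\ref{lemma:equilibrium}a), full generation is an equilibrium, with $P=(0,1)$ and $S=1$.

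Give microgrid~1 a large ideal battery. Let it shift $y=H(H+1)/(3H+1)$ of its purchase to slot~1, and let each of the others export $2H/(3H+1)$ in slot~2. Then $\tP=(y,2H/(3H+1))$, $\tl^1=(2y,2y)$ and $\tl^h=(y,0)$ for $h\ne1$, so this is an equilibrium. Hence $\tS>H^2/9$. For $H=5$, the total cost grows by the factor $125/32$ and the peak load by $15/8$.

\section{Conclusion}\label{sec:conclusion}
That batteries are used in equilibrium does not show that they benefit anyone. We have determined the exact worst case for the total cost and, starting from a network without storage, for the peak load. Both grow quadratically in the number of microgrids when exports occur. These are worst-case results and do not contradict the savings reported in particular simulations. For a given network, the diversity and the sum of the individual peaks provide guarantees from its current equilibrium. Incremental cost pricing removes the paradox and turns the game into a cooperative problem, but gives up budget balance. Two questions remain open. One is a characterization of the safe networks that already contain generators. The other is the exact cost factor for stationary batteries without charging losses, which we have located between $H(H+1)/4$ and $(H+1)^2/4$.

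\appendix
\subsection{Supporting Proposition}\label{ap:support}
Call $\varphi:\Rset{}\to\Rset{}$ \emph{admissible} if $a\le\theta b$ with $\theta\in(0,1]$ implies $\varphi(a)\le\theta\varphi(b)$. The function $\min\{a,0\}$ is admissible. For $k>0$, let $\varphi_k(a)=a$ if $a\ge k$ and $\varphi_k(a)=0$ otherwise. This function is admissible too, since it is non-negative and $k\le a\le\theta b$ implies $b\ge k$.

\begin{prop}\label{prop:battery}
Let $(u,v,e)$ be an optimal response of a battery to prices $\lambda\in\Rset{T}$. Then $\ip{\varphi(\lambda)}{u-v}\le0$ for every admissible $\varphi$.
\end{prop}
\begin{IEEEproof}
The schedule minimizes $\ip{\lambda}{u-v}$ plus the wear cost under linear constraints. Let $\nu(t)$ be a Karush--Kuhn--Tucker multiplier of the constraint
\[
e(t+1)/\gamma-e(t)-\eta u(t)+v(t)=0,
\]
with cyclic time indices. The derivative of the Lagrangian with respect to a positive variable is non-positive, and the wear cost is non-decreasing. Therefore
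\begin{align*}
u(t)>0&\ \Rightarrow\ \lambda(t)\le\eta\,\nu(t),\\
v(t)>0&\ \Rightarrow\ \nu(t)\le\lambda(t),\\
e(t+1)>0&\ \Rightarrow\ \nu(t)\le\gamma\,\nu(t+1).
\end{align*}
By admissibility, the same implications hold for $\varphi(\lambda)$ and $\psi=\varphi(\nu)$. Hence
\begin{align*}
\ip{\varphi(\lambda)}{u-v}&\le\ip{\psi}{\eta u-v}\\
&=\sum_t\psi(t)\big(e(t+1)/\gamma-e(t)\big)\\
&\le\sum_t\big(\psi(t+1)e(t+1)-\psi(t)e(t)\big),
\end{align*}
and the last sum is zero.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lemma:equilibrium}}\label{ap:lemma}
\begin{IEEEproof}
Parts a) and b) use the standard potential of a game with linear price \cite{Monderer1996},
\[
\Phi=\tfrac12\|P\|^2+\tfrac12\sum_h\|p^h\|^2+\sum_hC^h .
\]
The functions $F^h$, $\Phi$ and the objective in a) are convex in $x^h$ and have the same gradient with respect to $x^h$ at $x$. This proves a). As $\Phi$ is jointly convex, the equilibria are exactly its minimizers over the compact set $\prod_h\Omega^h$. If two minimizers had different purchases, their midpoint would have a smaller value. So the purchases, and with them all $\lambda^h$, are unique. By a), $C^h$ is then unique as well, and so is $F^h$.

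For c), let $\mu^h=\min\{\lambda^h,0\}$. Generators are off when $\lambda^h(t)<0$, and $d^h\ge0$. Equation \eqref{eq:balance} and Proposition~\ref{prop:battery} thus give $\ip{\mu^h}{p^h}\le0$. In each slot, we have $\sum_h\mu^h\le0$ and $(H+1)P\ge\sum_h\mu^h$. Therefore
\begin{align*}
\sum_h\mu^hp^h&=\sum_h(\mu^h)^2-P\sum_h\mu^h\\
&\ge\sum_h(\mu^h)^2-\frac{(\sum_h\mu^h)^2}{H+1}\ge\frac{\sum_h(\mu^h)^2}{H+1}.
\end{align*}
Summing over the slots shows that all $\mu^h$ vanish.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:examples}}\label{ap:examples}
\begin{IEEEproof}
We verify equilibria by Lemma~\ref{lemma:equilibrium}a). For a free generator, full output is optimal if $\lambda\ge0$. All batteries have $\gamma=1$, and unspecified limits are large. Every feasible schedule then satisfies $\sum_tv(t)=\eta\sum_tu(t)$, and the schedules below are feasible because they satisfy this equation. For a constant $\nu$, it gives
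\[
\ip{\lambda}{u-v}=\ip{\lambda-\eta\nu}{u}+\ip{\nu-\lambda}{v}.
\]
We obtain the following criterion.

\emph{(B) If $\eta\nu\le\lambda\le\nu$ wherever a wear-free battery is connected, then it is optimal to draw only where $\lambda=\eta\nu$ and to deliver only where $\lambda=\nu$.}

In Parts a) to c), slot $h$ is the own slot of microgrid $h$, and $h$ has no demand in the other slots.

\textbf{Part a):} Each microgrid has the demand $H+1$ in its own slot and a free generator of capacity $1$. At full output, it buys $H$ in its own slot and $-1$ elsewhere. Then $P=1$ and $\lambda^h\in\{H+1,0\}$, so this is an equilibrium with $F^h=1$.

With $\eta=1/2$, let $h$ draw $1$ in each other slot and deliver $(H-1)/2$ in its own. It then buys $(H+1)/2$ in its own slot and nothing elsewhere. Its marginal costs are $H+1$ and $(H+1)/2$, so (B) applies, and $\tF^h=(H+1)^2/4$.

\textbf{Part b):} Each microgrid has the demand $(5H+3)/2$ in its own slot and a generator with the cost $(4H+4)g$. Let it buy $2H+2$ and generate $(H-1)/2$ in its own slot, and do nothing elsewhere. Its marginal costs are $4H+4$ and $2H+2$, so this is an equilibrium without exports, and $F^h=(2H+2)(3H+1)$.

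With $\eta=3/4$, let $h$ switch off its generator, draw $2$ in each other slot and deliver $3(H-1)/2$ in its own, where it then buys $H+3$. The load is $3H+1$, and the marginal costs are $4H+4$ and $3H+3$. Zero generation is optimal, (B) applies, and $\tF^h=(3H+1)^2$.

\textbf{Part c):} Take the network of Part a) and the wear cost $b(u+v)$ with $b=(H+1)/4$. Let $h$ draw $z=(H+1)/(2H)$ in each other slot and deliver $(H-1)z$ in its own. The load stays $1$. The marginal cost is $z$ in the other slots and $H+1-(H-1)z=z+2b$ in its own. Each unit that passes through the battery costs $2b$ in wear and earns at most $2b$, with equality for this schedule. Hence the schedule is optimal. The payment is unchanged, so $\tF^h=1+2b(H-1)z$, which is the stated factor. It equals $H(H+1)/4+1-(H+1)/(4H)$.

\textbf{Part d):} Fix $K\ge1$. Each microgrid has a free generator of capacity $2^K$. We specify the \emph{net demand}, i.e. the demand minus this capacity. Level $k=0,\dots,K$ consists of $4^{K-k}$ blocks of $H$ slots, and each microgrid owns one slot per block. In a slot of level $k$, the net demand is $2^kH$ for the owner and $-2^k$ for the others. There are two exceptions: the others have $0$ in level $0$, and the owner has $2^K(H+1)/2$ in level $K$.

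Without batteries, the load is $H$ in level $0$ and $2^k$ in the levels $0<k<K$. In level $K$, it is $2^K(H+1)/(2H)\le2^K$, with each of the others exporting this amount. Hence $S\le4^KH(K+H^2)$.

For each $k<K$, give $h$ an ideal battery that can draw only in the slots of level $k+1$ that $h$ does not own, and can deliver only in its own slots of level $k$. Let it draw $2^{k+1}$ and deliver $2^k(H-1)/2$ per slot. Both totals equal $4^{K-k}2^k(H-1)/2$. At full generation, the owner of a slot of level $k$ now buys $2^k(H+1)/2$ and the others buy nothing, for all $k\le K$. Battery $k$ sees the constant marginal cost $2^k(H+1)$, so (B) applies. Thus $\tS=(K+1)4^KH(H+1)^2/4$, and
\[
\frac{\tS}{S}\ge\frac{K+1}{K+H^2}\cdot\frac{(H+1)^2}{4}.
\]
By symmetry, $F^h=S/H$ and $\tF^h=\tS/H$. The ratio is at most $(H+1)^2/4$ by \eqref{eq:main}, and it tends to this value as $K\to\infty$.
\end{IEEEproof}

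\subsection{Proof of Proposition~\ref{prop:diversity}}\label{ap:diversity}
\begin{IEEEproof}
\textbf{Part 1 - Inequality:} Let $\alpha$ attain the minimum in \eqref{eq:diversity}. Define $r^h=p^h-\alpha_hP$, $\delta^h=\tp^h-p^h$, $\Delta=\sum_h\delta^h$ and $c_h=\tC^h-C^h$. Then
\begin{align*}
\tS-S&=2\ip{P}{\Delta}+\|\Delta\|^2+\sum_hc_h,\\
\tl^h&=(1+\alpha_h)P+r^h+\Delta+\delta^h .
\end{align*}
We multiply \eqref{eq:compare} by the weight $w_h=2/(1+\alpha_h)$ and put $z^h=\delta^h/(1+\alpha_h)$. This gives
\[
w_hc_h+2\ip{P}{\delta^h}\le-2\ip{r^h+\Delta}{z^h}-2(1+\alpha_h)\|z^h\|^2 .
\]
Since $w_h\in[1,2]$, we have $c_h\le w_hc_h+[-c_h]_+$. With $Z=\sum_hz^h$, summation yields
\begin{multline*}
\tS-S\le\sum_h[-c_h]_++\|\Delta\|^2-2\ip{\Delta}{Z}\\
-2\sum_h\Big(\ip{r^h}{z^h}+(1+\alpha_h)\|z^h\|^2\Big).
\end{multline*}
Now $\Delta-Z=\sum_h\alpha_hz^h$, so Jensen's inequality gives
\[
\|\Delta\|^2-2\ip{\Delta}{Z}\le\|\Delta-Z\|^2\le\sum_h\alpha_h\|z^h\|^2 .
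\]
Together with $-2\ip{r^h}{z^h}-2\|z^h\|^2\le\frac12\|r^h\|^2$, this proves \eqref{eq:harm}.

\textbf{Part 2 - Sharpness:} Take $T\ge2$ slots and $H=mT$ microgrids without devices. Each slot is the own slot of $m$ microgrids, which have the demand $2$ there and none elsewhere. Then $P=2m$, and equal weights show that $D\le4mT$.

Add wear-free batteries with $\gamma=1$ and $\eta^2=(m+1/(T-1))/(m+1)$. Let each deliver $1$ in its own slot and draw $y=1/(\eta(T-1))$ in each other slot. Then $\tP=m(1+1/\eta)$, and the choice of $\eta$ gives $\tP+y=\eta(\tP+1)$. By (B), this is an equilibrium. Hence
\[
\frac{\tS-S}{D}\ge\frac m4\Big(\big(1+\tfrac1\eta\big)^2-4\Big)\ge m\Big(\frac1\eta-1\Big).
\]
As $T\to\infty$, the last term tends to $m(\sqrt{1+1/m}-1)$, which tends to $1/2$ as $m\to\infty$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:peak}}\label{ap:peak}
\begin{IEEEproof}
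We prescribe the equilibrium of the extension and then choose demands that produce it.

\textbf{Part 1 - Purchases:} Fix an integer $K>H$ and let $J=H(K-H)$. The horizon consists of consecutive phases $n=1,\dots,J+1$. Phase $n\le J$ is owned by the microgrid $h$ with $h\equiv n$ modulo $H$. Let $\ell^h_n$ be $K$ minus the number of phases before $n$ that are owned by $h$. Then $H\le\ell^h_n\le K$, $|\ell^h_n-\ell^l_n|\le1$ and $\ell^h_{J+1}=H$. In each slot of phase $n$, microgrid $h$ is to buy
\[
y^h_n=\frac{\ell^h_n+\sum_l(\ell^h_n-\ell^l_n)}{H+1}\in(0,B],\qquad B=\frac{K+H}{H+1}.
\]
The load is then $\sum_l\ell^l_n/(H+1)$, and $\tl^h=\ell^h_n$. In phase~1, the load is $HK/(H+1)$.

\textbf{Part 2 - Demands:} Let $\sigma\in\{0,1/H\}$. Each microgrid has a free generator of capacity $\sigma B$, which is absent if $\sigma=0$. We again specify net demands. In the extension, each microgrid has an ideal battery with $\bar e(1)=0$ and otherwise large limits.

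Consider a phase $n\le J$ with owner $o$. Every $h\ne o$ has the net demand $-\sigma y^o_n$ and stores $y^h_n+\sigma y^o_n$ per slot. The owner empties its battery at a constant rate $z_n\ge0$ and has the net demand $y^o_n+z_n$. In phase $J+1$, all microgrids behave like owners. We choose the lengths of the phases one after another, so large that all discharge rates are at most $1$. At full generation, the purchases are as prescribed.

\textbf{Part 3 - Equilibria:} The profile $\tl^h$ is positive and non-increasing. Every feasible battery schedule satisfies
\[
\ip{\tl^h}{u-v}=\sum_{t=2}^T\big(\tl^h(t-1)-\tl^h(t)\big)e(t)\ge0 .
\]
Our schedule attains zero, because $\tl^h$ drops only after a phase owned by $h$, when the battery is empty. So we have constructed the equilibrium of the extension.

Without batteries, full generation gives the load
\[
P=\big(1-(H-1)\sigma\big)y^o_n+z_n\ge\sigma y^o_n
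\]
in phase $n\le J$. In phase $J+1$, all purchases are positive and $P\le2H$. All marginal costs are thus non-negative, and this is an equilibrium. Consequently,
\[
\frac{\max\tP}{\max P}\ge\frac{HK/(H+1)}{\max\{(1-(H-1)\sigma)B+1,\,2H\}} .
\]
As $K\to\infty$, the right-hand side tends to $H$ for $\sigma=0$ and to $H^2$ for $\sigma=1/H$.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:horizon}}\label{ap:horizon}
\begin{IEEEproof}
\textbf{Part 1 - Upper bound:} Choose the unit of power so that $\max P=1$. Then $0\le p^h\le1$ and $\lambda^h\le2$. Let $k\ge3$ be an integer. Where $\tl^h\ge k$, the generators of $h$ produce at least as much as before. Proposition~\ref{prop:battery} therefore gives $\ip{\varphi_k(\tl^h)}{\tp^h-p^h}\le0$.

In each slot, we have
\[
\varphi_k(\tP+\tp^h)(\tp^h-p^h)\ge\varphi_k(\tP)\tp^h-\varphi_k(\tP+1)p^h .
\]
Indeed, $\varphi_k$ is non-decreasing. If $\tp^h\ge p^h$, the left-hand side is at least $\varphi_k(\tP)(\tp^h-p^h)$, which suffices. If $\tp^h<p^h$, we use $\varphi_k(\tP+\tp^h)\tp^h\ge\varphi_k(\tP)\tp^h$ and $\tp^h\le1$. Summing over $h$ and $t$ yields
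\[
\sum_t\varphi_k(\tP(t))\tP(t)\le\sum_t\varphi_k(\tP(t)+1).
\]
Let $E_k$ be the sum of $\tP(t)+1$ over the slots with $\tP(t)\ge k$. The last inequality implies $(k-1)E_k\le E_{k-1}$. In particular, $E_2\le4T+E_3\le4T+E_2/2$, so $E_2\le8T$ and $E_k\le8T/(k-1)!$. If $\max\tP\ge k$, then $E_k\ge k$ and thus $k!\le8T$. Stirling's formula gives the upper bound.

\textbf{Part 2 - Lower bound:} Let $m\ge3$ be an integer. Take a rooted tree of height $K$ in which each node of height $k$ has $k(m-2)$ children of height $k-1$. Every node represents one slot and one microgrid, which has demand only in this slot. The demand is $1-1/m$ at the root and $1$ elsewhere, so $\max P=1$.

Each microgrid except the root receives an ideal battery that can draw only in the slot of its parent and can deliver only in its own. Let each battery move the amount $1/m$. The load at height $k$ is then
\[
\tP_k=1-1/m+k(1-2/m).
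\]
A microgrid of height $k<K$ has the marginal costs $\tP_k+1-1/m$ and $\tP_{k+1}+1/m$ in its two slots. They are equal, so this is an equilibrium by (B), and $\max\tP\ge K(1-2/m)$.

The tree has at most $(K+1)!\,m^K$ nodes. Set $m=\lceil\ln K\rceil+2$, take the largest $K$ for which this bound is at most $T$, and fill the horizon with empty slots. Then $K=(1+o(1))\ln T/\ln\ln T$ and $m\to\infty$, which proves the claim.
\end{IEEEproof}

\end{document}
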